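# Gradient Training with Weight Decay Performs Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Yu proved that the first layer of a globally optimal neural network estimates the central mean subspace when its rank is constrained to equal the true dimension. We show that gradient training finds this subspace with no rank constraint, no knowledge of the dimension and no global optimization. The covariates may be dependent and non-Gaussian, and the network may have any fixed depth. Starting from an accurate fit of bounded norm, descent under a growing weight decay removes the irrelevant directions from the first layer and keeps every relevant one. If that layer is a product of at least three matrices, gradient flow drives its rank to exactly the true dimension. For one hidden layer and a smooth link, the guarantees start from random hidden weights, and subspace recovery also holds for stochastic gradient descent. A counterexample shows that our condition on the covariates cannot be dropped.

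## Introduction

A feedforward neural network sees its input only through the weight matrix of its first layer. With $\sigma$ the rectified linear unit (ReLU), a network with $L$ hidden layers is

$$f_\theta(x)=h_\vartheta(Wx),\qquad h_\vartheta(z)=\phi_L\circ\sigma\circ\cdots\circ\phi_1\circ\sigma(z+b).\tag{1}$$

Here $W\in\mathbb R^{M\times p}$, the maps $\phi_i$ are affine, $\vartheta$ collects all parameters other than $W$, and $\theta=(W,\vartheta)$. Sufficient dimension reduction (SDR) describes what $W$ should retain. In the regression model

$$y=m(x)+\epsilon,\qquad m(x)=f_0(B_0^\top x),\qquad \mathbb E(\epsilon\mid x)=0,\tag{2}$$

the smallest possible column space of $B_0\in\mathbb R^{p\times d}$ is the central mean subspace (Cook and Li 2002).

Kapla, Fertl and Bura (2022) estimated this subspace with a network having a bottleneck of width $d$. Xu and Yu (2024) proved that the global least squares minimizer over such networks is consistent, and argued that performing SDR is inherent to neural networks. In their theorem, however, the bottleneck supplies the reduction, $d$ is known, and a nonconvex problem is solved exactly. Without the bottleneck they obtain only that the first layer contains the subspace, which is also true of any invertible matrix. The question remains whether training itself reduces the dimension.

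The closest answer is due to Mousavi-Hosseini et al. (2023). For Gaussian covariates, one hidden layer and a fixed output layer, they showed that stochastic gradient descent (SGD) with sufficiently large weight decay moves the rows of $W$ into the index space. Their general theorem does not show that the rows span it. The gradient analyses of Damian, Lee and Soltanolkotabi (2022) and of Bietti, Bruna and Pillaud-Vivien (2023) also use Gaussian covariates.

Other results concern global minimizers. Parkinson, Ongie and Willett (2023) bounded the effective rank of minimum-norm interpolants with extra linear layers. Chen et al. (2023) obtained exact low rank in kernel learning when the relevant and irrelevant covariates are independent. Zhu et al. (2026) recovered the subspace by post-processing a kernel fit.

To our knowledge, this paper gives the first proof that descent on all weights of a deep network recovers both the subspace and its dimension under dependent, non-Gaussian covariates. The argument needs no description of the loss landscape. It has two steps.

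1. Shrinking an irrelevant direction of $W$ amounts to a mild change of the covariate distribution. Consequently, at every stationary point with weight decay $\lambda$, the squared irrelevant part of $W$ is at most a constant times the excess risk divided by $\lambda$.
2. If $\lambda$ is doubled repeatedly during training, these ratios have a bounded sum, whichever stationary points are visited.

The first step starts from the stationarity identity for $W^\top W$ emphasized by Boix-Adserà et al. (2025) and applies a dilation argument in the spirit of Pohozaev (1965). The second is a discrete relative of the monotonicity trick of Struwe (1988).

Throughout, $p$, $L$ and the law of $(x,y)$ are fixed, $1\le d<p$, and $B_0^\top B_0=I_d$. We write $\Pi_A$ for the column space of $A$ and $\pi_A$ for the orthogonal projection onto it, and set $P=\pi_{B_0}$ and $Q=I-P$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $s_i(A)$ the $i$th largest singular value. Thus $\|\theta\|^2$ is the sum of squares of all weights and biases. The Clarke subdifferential is $\partial$. The excess risk is $R(\theta)=\mathbb E[f_\theta(x)-m(x)]^2$, and $\nu^2=\mathbb E\epsilon^2$. Constants $c,C>0$ do not depend on the sample size or the widths.

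## Theoretical Justifications

### Population-Level Analysis

For a unit vector $v$ and $t\in(0,1]$, let $T_{v,t}=I-(1-t)vv^\top$. This map contracts the direction $v$ by the factor $t$.

**Assumption 1.** The density $\rho$ of $x$ is positive and continuous on an open convex set $\mathcal X$ and vanishes elsewhere. Moreover, $\mathbb E\|x\|^4<\infty$ and $\mathbb Ee^{\tau|y|}<\infty$ for some $\tau>0$.

**Assumption 2 (Contraction).** There is $\kappa\ge1$ such that $\rho(T_{v,t}x)\ge t^{\kappa-1}\rho(x)$ for all $x$, all $t\in(0,1]$ and all unit $v\perp\Pi_{B_0}$.

Assumption 1 ensures that the central mean subspace exists. Assumption 2 holds for every $B_0$ in each of the following cases.

- $\mathcal X$ is the ball of radius $r$ about the origin and $\log\rho$ is $a$-Lipschitz on it. Then $\kappa=1+ar$, because $\|x-T_{v,t}x\|\le r\log(1/t)$.
- $\mathcal X=\mathbb R^p$, $\rho$ is continuously differentiable, and $(v^\top x)\,v^\top\nabla\log\rho(x)\le\kappa-1$ for all $x$ and all unit $v$. To see this, integrate in $\log t$. Examples are the standard normal law, with $\kappa=1$; any bounded random vector plus independent isotropic Gaussian noise; and finite mixtures of multivariate $t$ laws with arbitrary centers and scatter matrices.

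A positive, locally Lipschitz density on $\mathbb R^p$ is reduced to the first case by discarding observations outside a ball. This preserves $m$, and it preserves the subspace if the ball is large enough. Neither independence nor the linearity condition of Li (1991) is required.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $h$ be any $\Lambda$-Lipschitz function and let $R(W)=\mathbb E[h(Wx)-m(x)]^2$.*

*(a) If $\lambda>0$ and $W$ is a Clarke stationary point of $R(W)+\lambda\|W\|_F^2$, then*

$$\|WQ\|^2\le\frac{\kappa R(W)}{2\lambda}.$$

*(b) There is $C_0$, depending only on $\rho$ and $m$, such that for every $W$ and every unit $v\in\mathbb R^p$,*

$$\|Pv\|\le C_0\{\Lambda\|Wv\|+R(W)^{1/2}\}.$$

Part (a) removes irrelevant directions, with a constant that does not involve the architecture. Part (b) retains the relevant ones. The difficulty is that (a) needs $R=o(\lambda)$, whereas decreasing the penalized risk from a good fit gives only $R=O(\lambda)$. A growing weight decay closes this gap.

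### Sample Estimation Consistency

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(x,y)$, and put

$$L_n(\theta)=\frac1n\sum_{i=1}^n[Y_i-f_\theta(X_i)]^2,\qquad F_\lambda(\theta)=L_n(\theta)+\lambda\|\theta\|^2.$$

Fix $\gamma\in(0,1/6)$ and set

$$\lambda_j=2^jn^{-\gamma},\qquad J=\lfloor(\gamma/2)\log_2n\rfloor,\qquad\Delta=n^{-2\gamma}.$$

Call $\theta_0,\dots,\theta_J$ a *training path* if, for $1\le j\le J$,

$$F_{\lambda_j}(\theta_j)\le F_{\lambda_j}(\theta_{j-1}),\qquad \operatorname{dist}(0,\partial F_{\lambda_j}(\theta_j))\le\Delta.\tag{3}$$

Saddle points and suboptimal local minima are allowed.

Gradient flow produces a training path. Indeed, $F_\lambda$ is locally Lipschitz, semialgebraic and coercive. Hence $\dot\theta\in-\partial F_\lambda(\theta)$ has solutions for all time, and along each of them $\frac{d}{dt}F_\lambda=-\operatorname{dist}(0,\partial F_\lambda)^2$ for almost every $t$ (Davis et al. 2020, Section 5). Stage $j$ therefore meets (3) within time $1+F_{\lambda_j}(\theta_{j-1})/\Delta^2$.

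**Assumption 3 (Initial fit).** Network (1) has $S=O(n^{1/2-3\gamma})$ parameters. The starting point, which may depend on the data, satisfies

$$H:=\|\theta_0\|^2+R(\theta_0)/\lambda_0=O_p(1).$$

This assumption concerns only prediction and norm, and the initial first layer may be isotropic. Theorem 4 verifies it for random hidden weights.

To select one network from the path, let

$$\hat\jmath\in\operatorname*{argmin}_{J/2<j\le J}\frac{L_n(\theta_j)-L_n(\theta_0)}{\lambda_j},\qquad\hat W=W_{\hat\jmath}.$$

Let $\hat d$ be the number of singular values of $\hat W$ above $(\log n)^{-1/4}$, and let $\hat B$ hold the corresponding right singular vectors.

**Theorem 2.** *Under Assumptions 1–3, uniformly over all training paths from $\theta_0$,*

$$\sum_{j=1}^J\|W_jQ\|^2\le\kappa H+o_p(1),\qquad\max_jR(\theta_j)=O_p(n^{-\gamma/2}).\tag{4}$$

*With probability tending to one,*

$$\|W_jv\|\ge c(1+H)^{-L/2}\quad\text{for all }j\text{ and all unit }v\in\Pi_{B_0}.\tag{5}$$

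*The selected network satisfies*

$$\Pr(\hat d=d)\to1,\qquad\|\hat WQ\|+\|\pi_{\hat B}-\pi_{B_0}\|_F=O_p\{(\log n)^{-1/2}\}.\tag{6}$$

Thus an ordinary network performs SDR at all but a vanishing fraction of the stages. The next result shows that this can fail without Assumption 2, even for a linear regression function. Ardeshir, Hsu and Sanford (2023) found a related failure for parity on the discrete cube.

**Proposition 1.** *Let $x$ be uniform on $(0,1)^2$, or on the mean-zero triangle with vertices $(1,0)$, $(0,1)$, $(-1,-1)$. Let $y=x_1-x_2$ and $L=1$, and fix any width $M\ge2$. There is a starting point satisfying Assumption 3 such that, with probability tending to one, every training path has $\|W_jQ\|\ge0.03$ for all $j$. This includes the paths whose stages are global minimizers.*

### Exact Recovery of the Dimension

The motivating experiment of Xu and Yu writes the first layer as a product of two matrices. With one more factor, thresholding becomes unnecessary. Let

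$$W=A_k\cdots A_1,\qquad A_1,\dots,A_{k-1}\in\mathbb R^{p\times p},\quad A_k\in\mathbb R^{M\times p},$$

and train $\theta=(A_1,\dots,A_k,\vartheta)$. These factors impose no rank constraint.

Take a network satisfying Assumption 3, with polar decomposition $W_0=U(W_0^\top W_0)^{1/2}$. Initialize

$$A_1=\dots=A_{k-1}=(W_0^\top W_0)^{1/(2k)},\qquad A_k=UA_1.$$

Generate a training path by gradient flow. From $\theta_{\hat\jmath}$, run the gradient flow of $F_{\lambda_*}$, and let $W(t)$ be the resulting product.

**Theorem 3.** *Suppose Assumptions 1–3 hold. There is $c_0=c_0(p,L,\kappa,\gamma)>0$ such that the conclusions below hold in either of two cases:*

*(i) $k\ge3$ is fixed and $\lambda_*=(\log n)^{2-k}\log\log n$;*

*(ii) $k\to\infty$, $k\le c_0\log n$ and $\lambda_*=e^{-k}$.*

*With probability tending to one, $s_{d+1}(W(t))\le e^{-k\lambda_*t}$ for all $t\ge0$, and every limit point $\theta_\infty$ of the flow satisfies*

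$$\operatorname{rank}(W_\infty)=d.$$

*Moreover,*

$$R(\theta_\infty)+\|\pi_{W_\infty^\top}-\pi_{B_0}\|_F^2=O_p(k\lambda_*).$$

Training therefore creates the bottleneck that Xu and Yu impose. Additional factors improve the error bound, and $k=\lfloor c_0\log n\rfloor$ gives a polynomial rate in $n$.

### Training from Random Hidden Weights

Now let $L=1$ and $\gamma=1/10$, and write $f_\theta(x)=a_0+\sum_{i=1}^Ma_i\sigma(w_i^\top x+b_i)$.

**Assumption 4 (Smoothness).** The density $\rho$ and the response $y$ are bounded, and $\|x\|\le1$. On $\mathcal X$, the function $m$ agrees with an element of the Sobolev space $W^{(p+3)/2,2}(\mathbb R^p)$.

Draw $\omega_i$ uniformly from the unit sphere and $\xi_i$ uniformly from $[-2,2]$, all independently, and put $(w_i,b_i)=M^{-1/2}(\omega_i,\xi_i)$. Minimize $F_{\lambda_0}$ over the output weights alone, which is a ridge regression. If a neuron has $|a_i|>\|(w_i,b_i)\|$, rescale it to make the two equal without changing $f_\theta$. Call the result $\theta_0$. No reduction has occurred yet, since

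$$W_0^\top W_0\succeq M^{-1}\sum_i\omega_i\omega_i^\top\to I/p\quad\text{as }M\to\infty.$$

We also consider one pass of SGD over $n$ further independent observations $(X'_t,Y'_t)$, $0\le t<n$:

$$\theta_{t+1}=(1-\beta)\theta_t-\eta_t\nabla_\theta[Y'_t-f_{\theta_t}(X'_t)]^2,\qquad\beta=n^{-3/4},\quad\eta_t=\tfrac12n^{-13/20-t/(20n)}.\tag{7}$$

Here $\sigma'(0)=0$. The shrinkage per step is constant and the learning rate decays exponentially, so the effective weight decay grows.

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold and $M\ge n^{1/10}$.*

*(a) The starting point satisfies $H=O_p(1)$. Hence Theorems 2 and 3 apply if also $M\le n^{1/5}$.*

*(b) With no upper bound on $M$, the iterates (7) satisfy*

$$\frac1n\sum_{t=0}^{n-1}\|W_tQ\|_F^2\le\frac{10\kappa(p-d)H+o_p(1)}{\log n}.$$

*With probability tending to one, (5) holds for every iterate. Conclusion (6) holds when $\hat W$ is an iterate drawn uniformly at random.*

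## Proofs

### Proof of Theorem 1

**Lemma 1.** *For every $W$, every $t\in(0,1]$ and every unit $v\perp\Pi_{B_0}$, we have $R(WT_{v,t})\le t^{-\kappa}R(W)$.*

*Proof.* Write $T=T_{v,t}$ and $\varphi(x)=[h(Wx)-m(x)]^2$. Since $m(Tx)=m(x)$ and $\det T=t$,

$$R(WT)=\int\varphi(Tx)\rho(x)\,dx\le t^{1-\kappa}\int\varphi(Tx)\rho(Tx)\,dx=t^{-\kappa}R(W).\qquad\square$$

*Proof of Theorem 1.* (a) The function $R$ is locally Lipschitz. At a point of differentiability, letting $t\uparrow1$ in Lemma 1 gives

$$\langle\nabla R(W),Wvv^\top\rangle\ge-\kappa R(W).$$

This inequality passes to limits and convex combinations of gradients, so it holds for every element of $\partial R(W)$ at every $W$. Stationarity means $-2\lambda W\in\partial R(W)$. Thus $2\lambda\|Wv\|^2\le\kappa R(W)$. Take the supremum over unit $v\perp\Pi_{B_0}$.

(b) Consider the linear space $\mathcal V=\{\int m\nabla\psi\,dx:\psi\in C_c^\infty(\mathcal X)\}$. A vector $v$ is orthogonal to $\mathcal V$ exactly when the distributional derivative $\partial_vm$ vanishes on $\mathcal X$. Since $\mathcal X$ is convex, $m$ is almost everywhere a function of $B^\top x$ exactly when this holds for all $v\perp\Pi_B$. Hence $\mathcal V=\Pi_{B_0}$.

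Choose $\psi_i$ so that $\int m\nabla\psi_i\,dx$ is the $i$th column of $B_0$. With $f(x)=h(Wx)$, integration by parts gives

$$(B_0^\top v)_i=\int(m-f)\,\partial_v\psi_i\,dx-\int\psi_i\,\partial_vf\,dx.$$

The density is bounded below on the support of $\psi_i$, so the first term has absolute value at most $CR(W)^{1/2}$. The second has absolute value at most $C\Lambda\|Wv\|$. $\square$

### Proof of Theorem 2

The lemmas in this subsection allow $k$ factors, with $k$ fixed or $k\le c_0\log n$, so that they also serve for Theorem 3. The ordinary network has $k=1$ and $A_1=W$.

Let $\nabla h_\vartheta$ be the gradient computed by backpropagation with $\sigma'(0)=0$. Both its norm and the Lipschitz constant of $h_\vartheta$ are at most $\|\vartheta\|^L$. Define

$$G(W,\vartheta)=2\,\mathbb E\{[f_\theta(x)-y]\nabla h_\vartheta(Wx)x^\top\},$$

and let $G_n$ be the corresponding sample average.

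For almost every $x$, the activation pattern is locally constant in $x$, and so $\nabla f_\theta(x)=W^\top\nabla h_\vartheta(Wx)$. By dominated convergence, $v^\top W^\top Gv$ is the left derivative of $R(WT_{v,t})$ at $t=1$. Lemma 1 and the Cauchy–Schwarz inequality therefore give, for unit $v\perp\Pi_{B_0}$,

$$v^\top W^\top Gv\ge-\kappa R,\qquad\|G\|\le C\|\vartheta\|^LR^{1/2}.\tag{8}$$

Put $K=n^{\gamma/(4L+4)}$ and $\mathcal B=\{(W,\vartheta):\|W\|_F<K,\ \|\vartheta\|<K\}$.

**Lemma 2.** *With probability tending to one,*

$$\sup_{\mathcal B}|L_n-\nu^2-R|\le\Delta,\qquad\sup_{\mathcal B}\|G_n-G\|\le\Delta,\qquad\inf_\theta L_n(\theta)\ge\nu^2-\Delta.$$

*Proof.* We use two published facts.

- A class of sets with $N$ real parameters, whose membership test takes $N'$ arithmetic operations and comparisons, has VC dimension $O(NN')$ (Goldberg and Jerrum 1995).
- For a VC-subgraph class of index $V$ with envelope $F$, the expected uniform deviation of sample means is at most $C(V\,\mathbb EF^2/n)^{1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

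Consider the functions $(y-f_\theta)^2$ and $2(f_\theta-y)\{u^\top\nabla h_\vartheta(Wx)\}v^\top x$, indexed by $(W,\vartheta)$ and unit vectors $u,v$. They have $O(S)$ parameters and take $O(S)$ operations to evaluate, so $V=O(S^2)$. On $\mathcal B$ they have envelope $CK^{2L+2}(1+\|x\|+|y|)^2$. The first two suprema are thus $O_p(K^{2L+2}S/\sqrt n)=O_p(n^{-5\gamma/2})$.

For the last claim, $\max_i|Y_i|\le\log^2n$ with probability tending to one. On that event, clipping $f_\theta$ to $[-\log^2n,\log^2n]$ cannot increase its empirical loss. The clipped losses have uniform deviation $O_p(S\log^4n/\sqrt n)=o_p(\Delta)$ over all parameters, and their expectations are at least $\nu^2$. $\square$

Let $E=H+1+(k-1)p$. The inequality $ks^{2/k}\le k-1+s^2$ shows that the initial factorized parameter has squared norm at most $\|W_0\|_F^2+\|\vartheta_0\|^2+(k-1)p\le E$. Whenever $\|\theta\|^2\le E$, the arithmetic–geometric mean inequality gives

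$$\|W\|_F\le(E/k)^{k/2}\le p^{k/2}e^{(H+1)/2}.$$

If $c_0$ is small enough, both this bound and $E^{1/2}$ are below $K$ with probability tending to one. We work on that event, intersected with the event of Lemma 2. Every $\theta$ with $\|\theta\|^2\le E$ then has $(W,\vartheta)\in\mathcal B$.

**Lemma 3.** *Let $\|\theta\|^2\le E$ and $\zeta\in\partial L_n(\theta)$. There is a matrix $\bar G$ such that, for each $i$, the $A_i$-block of $\zeta$ is*

$$\zeta_i=(A_k\cdots A_{i+1})^\top\bar G\,(A_{i-1}\cdots A_1)^\top.\tag{9}$$

*For all unit $v\perp\Pi_{B_0}$, it satisfies*

$$v^\top W^\top\bar Gv\ge-\kappa R(\theta)-K\Delta,\qquad\|\bar G\|\le CE^{L/2}R(\theta)^{1/2}+\Delta.\tag{10}$$

*Proof.* For each fixed activation pattern on the sample, every pre-activation is a polynomial in $\theta$. Remove the zero sets of the finitely many nonzero polynomials that arise. Outside this null set, induction over the layers shows that the pattern is locally constant. There $\nabla L_n$ has the form (9) with $\bar G=G_n$.

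The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set (Clarke 1983, Theorem 2.5.1). The matrices $G_n$ are locally bounded, so (9) holds with $\bar G$ a convex combination of their limits. The bounds (10) follow from (8), Lemma 2 and the continuity of $R$. $\square$

The next lemma is the monotonicity argument. It does not use Assumption 2. Define

$$u_j=\frac{L_n(\theta_j)-\nu^2+\Delta}{\lambda_j},\qquad E_j=u_j+\|\theta_j\|^2.$$

**Lemma 4.** *For large $n$, every training path satisfies*

$$E_j\le E_0\le H+(k-1)p+2n^{-\gamma}\le E,\qquad R(\theta_j)\le\lambda_ju_j,$$

$$\sum_{j=0}^Ju_j\le2E_0,\qquad u_{\hat\jmath}\le6E_0/J.$$

*Proof.* Lemma 2 gives the bound on $E_0$ and shows that every $u_j$ is nonnegative. Divide the descent inequality in (3) by $\lambda_j=2\lambda_{j-1}$ to obtain

$$E_j\le\tfrac12u_{j-1}+\|\theta_{j-1}\|^2=E_{j-1}-\tfrac12u_{j-1}.$$

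Thus $E_j\le E_0$. Summing and using $E_J\ge u_J$ gives $\sum_ju_j\le2E_0$. Since $\|\theta_j\|^2\le E$, Lemma 2 also gives $R(\theta_j)\le\lambda_ju_j$.

The criterion defining $\hat\jmath$ equals $u_j-2^{-j}u_0$, and it is minimized over at least $J/2$ indices. Hence $u_{\hat\jmath}\le4E_0/J+2^{-J/2}E_0\le6E_0/J$. $\square$

*Proof of Theorem 2.* By (3), some $\zeta\in\partial L_n(\theta_j)$ has $\|\zeta+2\lambda_j\theta_j\|\le\Delta$. Pair the $A_1$-block of this vector with $A_1vv^\top$, for a unit $v\perp\Pi_{B_0}$. By (9),

$$v^\top W^\top\bar Gv+2\lambda_j\|A_1v\|^2\le K\Delta.$$

Together with (10) and Lemma 4, this shows that at stage $j$

$$\|A_1Q\|^2\le\tfrac12\kappa u_j+K\Delta/\lambda_j\le\tfrac12\kappa u_j+2^{-j}n^{-\gamma/2}.\tag{11}$$

Take $k=1$. Summing (11) proves the first part of (4). The second part follows from $R(\theta_j)\le\lambda_JE$. Theorem 1(b), with $\Lambda\le E^{L/2}$, then gives (5).

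At the selected stage, (11) and Lemma 4 give $s_{d+1}(\hat W)\le\|\hat WQ\|=O_p\{(\log n)^{-1/2}\}$, while (5) gives $1/s_d(\hat W)=O_p(1)$. Therefore $\hat d=d$ with probability tending to one. On that event,

$$\|\pi_{\hat B}-P\|_F^2=2\|\hat B^\top Q\|_F^2\le2\|\hat WQ\|_F^2/s_d(\hat W)^2,$$

which proves (6). $\square$

### Proof of Proposition 1

On either domain,

$$x_1-x_2=\sigma\Big(\frac{2x_1-x_2+1}{3}\Big)-\sigma\Big(\frac{2x_2-x_1+1}{3}\Big),$$

because both arguments are nonnegative. Balancing the two neurons gives $\theta_0$ with $R(\theta_0)=0$ and $H=4\sqrt{2/3}<3.27$. By Lemma 4, with probability tending to one, every stage has $\|\theta_j\|^2\le3.3$ and $R(\theta_j)\le3.3\,n^{-\gamma/2}$.

These networks are uniformly Lipschitz, so their convergence to $m$ is uniform on the closed domain. For large $n$, each therefore satisfies $f(1,0)-f(0,1)\ge1.99$. Replacing $W$ by $WP$ changes this difference by at most $\sqrt2\|a\|\|WQ\|\le2.6\|WQ\|$.

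After the replacement, each neuron has weight $s(1,-1)$ for some $s$, and a bias $b$. For such a neuron,

$$|\sigma(s+b)-\sigma(-s+b)|\le\min\{2|s|,|s|+|b|\}\le\frac{4|s|+2|b|}{3}\le\frac2{\sqrt3}\sqrt{2s^2+b^2}.$$

The difference for the projected network is thus at most

$$\frac2{\sqrt3}\sum_i|a_i|\|(w_i,b_i)\|\le\frac{\|\theta_j\|^2}{\sqrt3}<1.91.$$

Hence $\|W_jQ\|\ge0.08/2.6>0.03$. $\square$

### Proof of Theorem 3

We use the balancedness of linear layers (Arora, Cohen and Hazan 2018). We also use the idea, familiar from deep linear networks (Wang and Jacot 2024), that a sufficiently small singular value cannot grow again under weight decay.

By (9), $A_{i+1}^\top\zeta_{i+1}=\zeta_iA_i^\top$. Along the flow of any $F_\lambda$ it follows that

$$\frac d{dt}(A_{i+1}^\top A_{i+1}-A_iA_i^\top)=-4\lambda(A_{i+1}^\top A_{i+1}-A_iA_i^\top).$$

These differences vanish initially, and hence always. With $N=A_1^\top A_1$, we obtain

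$$W^\top W=N^k,\qquad\dot N=-4\lambda N-W^\top\bar G-\bar G^\top W.\tag{12}$$

Take $c_0\le\gamma/2$, so that $\lambda_*\ge\lambda_J$ for large $n$. During the final flow, descent and Lemma 4 give

$$\frac{L_n(\theta)-\nu^2+\Delta}{\lambda_*}+\|\theta\|^2\le E_{\hat\jmath}\le E.$$

By Lemma 2, $\|\theta\|^2\le E$ and $R(\theta)\le\lambda_*E$ at all times. Since $\Delta\le\lambda_*^{1/2}$, (10) gives

$$\|\bar G\|\le\Gamma:=CE^{(L+1)/2}\lambda_*^{1/2}.$$

Let $\mu(t)$ be the $(d+1)$st largest eigenvalue of $N(t)$. It is absolutely continuous. By first-order perturbation of symmetric matrices, for almost every $t$ there is a unit eigenvector $v$ for $\mu(t)$ with $\dot\mu=v^\top\dot Nv$. This remains true for a multiple eigenvalue, by diagonalizing $\dot N$ on its eigenspace. By (12), $\|Wv\|=\mu^{k/2}$, so

$$\dot\mu\le-4\lambda_*\mu+2\Gamma\mu^{k/2}.\tag{13}$$

From (11) and Lemma 4, $\mu(0)\le\|A_1Q\|^2\le C_1E/\log n$, where $C_1=C_1(\kappa,\gamma)$. Therefore

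$$\frac{\Gamma^2\mu(0)^{k-2}}{\lambda_*^2}\le\frac{CE^{L+1}}{\lambda_*}\Big(\frac{C_1E}{\log n}\Big)^{k-2}.\tag{14}$$

In case (i), $E=O_p(1)$ and the right side is $O_p(1/\log\log n)$. In case (ii), $E\le(p+1)k$ with probability tending to one. Choose $c_0$ so that $C_1(p+1)c_0\le e^{-2}$. The right side is then at most $Ck^{L+1}e^{-k}\to0$.

In both cases, with probability tending to one, $\mu(0)\le1$ and $\Gamma\mu(0)^{k/2-1}<\lambda_*$. As long as $\Gamma\mu^{k/2-1}<\lambda_*$, inequality (13) gives $\dot\mu\le-2\lambda_*\mu$, so this condition persists. Consequently

$$s_{d+1}(W(t))=\mu(t)^{k/2}\le e^{-k\lambda_*t}.$$

The trajectory is bounded. Each of its limit points has $\operatorname{rank}(W_\infty)\le d$ and $R(\theta_\infty)\le\lambda_*E=O_p(k\lambda_*)$, which tends to zero. By Theorem 1(b), every unit $v\in\ker W_\infty$ satisfies $\|Pv\|^2\le C_0^2\lambda_*E$. With probability tending to one this is below one, so the kernel meets $\Pi_{B_0}$ only at zero. The rank is then exactly $d$. Summing over an orthonormal basis of the kernel gives

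$$\|\pi_{W_\infty^\top}-P\|_F^2=2\|P(I-\pi_{W_\infty^\top})\|_F^2\le2pC_0^2\lambda_*E.\qquad\square$$

### Proof of Theorem 4

The following representation is standard (see Bach 2017). We prove the form that we need.

**Lemma 5.** *Under Assumption 4, there is a function $\alpha$ with $\mathbb E\alpha(\omega,\xi)^2<\infty$ and $m(x)=\mathbb E[\alpha(\omega,\xi)\sigma(\omega^\top x+\xi)]$ on $\mathcal X$.*

*Proof.* Let $\tilde m$ be the Sobolev extension of $m$. Its Fourier transform $\mathcal F\tilde m$ is integrable. Inversion in polar coordinates gives $\tilde m(x)=\mathbb Eg_\omega(\omega^\top x)$, where

$$g_\omega(s)=\tfrac12|\mathbb S^{p-1}|\int_{\mathbb R}\mathcal F\tilde m(r\omega)|r|^{p-1}e^{2\pi irs}\,dr.$$

By Plancherel's theorem,

$$\mathbb E\|g_\omega\|_{W^{2,2}(\mathbb R)}^2\le C\int|\mathcal F\tilde m(z)|^2\|z\|^{p-1}(1+\|z\|^2)^2\,dz<\infty.$$

Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. For $|s|\le1$, we have $g_\omega(s)=\int_{-2}^2(\chi g_\omega)''(-\xi)\sigma(s+\xi)\,d\xi$. Take $\alpha=4(\chi g_\omega)''(-\xi)$. $\square$

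*Proof of Theorem 4(a).* Keep the random hidden weights fixed, and set $a_0^\circ=0$ and $a_i^\circ=M^{-1/2}\alpha(\omega_i,\xi_i)$. Lemma 5 gives $\mathbb E\|a^\circ\|^2\le C$ and $\mathbb ER(a^\circ)\le C/M\le C\lambda_0$.

The feature vector, including its constant entry, has norm at most $\sqrt{10}$ for every $M$. The sample second moment matrix of this vector and $y$ therefore has Frobenius error $O_p(n^{-1/2})$. It follows that, uniformly in $a$,

$$|L_n(a)-\nu^2-R(a)|\le O_p(n^{-1/2})(1+\|a\|^2).$$

The ridge solution $\hat a$ has $\lambda_0\|\hat a\|^2\le L_n(0)\le C$. Comparing it with $a^\circ$ gives

$$R(\hat a)+\lambda_0\|\hat a\|^2\le R(a^\circ)+\lambda_0\|a^\circ\|^2+O_p(n^{-1/2}/\lambda_0)=O_p(\lambda_0).$$

The hidden weights contribute at most $5$ to the squared norm, and the rescaling can only reduce the total. Hence $H=O_p(1)$. $\square$

*Proof of Theorem 4(b).* Condition on $\theta_0$. By (a), it suffices to treat $H$ below an arbitrary fixed bound, on which the constants may now depend. Put

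$$\ell=\frac{\log n}{20},\qquad\lambda^{(t)}=\frac{\beta}{2\eta_t}=\lambda_0e^{t\ell/n}.$$

The update is $\delta\theta=-\eta_t(g_t+2\lambda^{(t)}\theta_t)$, where $g_t$ is the stochastic gradient. Let $\bar g_t$ be its conditional mean. Stop the process when $\|\theta_t\|^2$ first exceeds $H+1$. Before then, $f_{\theta_t}$ and $g_t$ are bounded.

*Step 1: the neurons stay balanced.* Write $\tilde w_i=(w_i,b_i)$ and $\tilde x=(x,1)$. For a bounded vector $q_i$, one update has the form

$$\tilde w_i'=(1-\beta)\tilde w_i-\eta_ta_iq_i,\qquad a_i'=(1-\beta)a_i-\eta_tq_i^\top\tilde w_i.$$

The cross terms cancel in $\|\tilde w_i'\|^2-a_i'^2$, and the Cauchy–Schwarz inequality gives

$$\|\tilde w_i'\|^2-a_i'^2\ge\{(1-\beta)^2-\eta_t^2\|q_i\|^2\}(\|\tilde w_i\|^2-a_i^2).$$

For large $n$, the relation $|a_i|\le\|\tilde w_i\|$ is therefore preserved. It implies $|\delta a_i|+\|\delta\tilde w_i\|\le C\eta_t\|\tilde w_i\|$.

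*Step 2: a descent estimate.* For $\tilde w\ne0$ and $s>0$, we have $\Pr(|\tilde w^\top\tilde x|\le s\|\tilde w\|)\le Cs$. When $\|w\|\ge\|\tilde w\|/4$, this follows from the bounded density and support. Otherwise $|\tilde w^\top\tilde x|>\|\tilde w\|/2$ throughout the unit ball.

The error in linearizing $\sigma(\tilde w_i^\top\tilde x)$ over one update is at most $C\eta_t\|\tilde w_i\|$. It vanishes outside a set of $x$ of probability at most $C\eta_t$. Multiply by $|a_i|$, add the products of increments, and sum over $i$. This yields

$$\|\delta f\|_\infty\le C\eta_t,\qquad\mathbb E_x|\delta f-\langle\nabla_\theta f,\delta\theta\rangle|\le C\eta_t^2.$$

With $R_t=R(\theta_t)$, it follows that $R_{t+1}\le R_t+\langle\bar g_t,\delta\theta\rangle+C\eta_t^2$.

*Step 3: monotonicity.* Let $\mathcal E_t=R_t/\lambda^{(t)}+\|\theta_t\|^2$, so that $\mathcal E_0=H$. The conditional mean of $\langle\bar g_t+2\lambda^{(t)}\theta_t,\delta\theta\rangle$ is nonpositive. Step 2 and the bound $\lambda^{(t+1)}/\lambda^{(t)}\ge1+\ell/n$ therefore give

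$$\mathcal E_{t+1}+\frac\ell n\frac{R_{t+1}}{\lambda^{(t+1)}}\le\mathcal E_t+Z_t+Cn^{-6/5}.$$

Here the $Z_t$ are martingale differences with $|Z_t|\le C\eta_0/\lambda_0\le Cn^{-11/20}$. By Doob's inequality, their partial sums are uniformly $O_p(n^{-1/20})$.

Thus $\mathcal E_t\le H+o_p(1)$ up to and including the stopping time. With probability tending to one the process is never stopped, and

$$\max_t\mathcal E_t\le H+o_p(1),\qquad\frac1n\sum_{t<n}\frac{R_t}{\lambda^{(t)}}\le\frac{H+o_p(1)}{\ell}.\tag{15}$$

*Step 4: the irrelevant directions.* Fix a unit $v\perp\Pi_{B_0}$. The $W$-block of $\bar g_t$ is $G(W_t,\vartheta_t)$. Expanding the square and using (8) gives

$$\|W_{t+1}v\|^2\le(1-2\beta)\|W_tv\|^2+\beta\kappa R_t/\lambda^{(t)}+Z_t'+C\eta_0^2,$$

where the $Z_t'$ are martingale differences bounded by $C\eta_0$. The last two terms sum to $o_p(1)$ over $t<n$. Sum the inequality, divide by $2n\beta=2n^{1/4}$ and apply (15):

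$$\frac1n\sum_{t<n}\|W_tv\|^2\le\frac{\kappa H+o_p(1)}{2\ell}+O_p(n^{-1/4}).$$

Adding these bounds over an orthonormal basis of $\Pi_{B_0}^\perp$ proves the stated inequality.

By (15), $\max_tR_t=O_p(n^{-1/20})$, so Theorem 1(b) gives (5). For a uniformly drawn iterate, Markov's inequality gives $\|\hat WQ\|^2=O_p(1/\log n)$. Conclusion (6) follows as in the proof of Theorem 2. $\square$

## Discussion

The results show that weight decay can supply the reduction that Xu and Yu obtain from a rank constraint. Proposition 1 shows that whether it does so depends on the geometry of the covariates.

The argument extends to the central subspace, whose theory Xu and Yu left open. This is the smallest $\Pi_B$ such that $y$ is independent of $x$ given $B^\top x$. Draw an independent standard normal variable $z$, and train the network to predict $1\{y\le z\}$ from $(x,z)$. A vector $v$ is orthogonal to the central subspace exactly when the new regression function is constant along $(v,0)$.

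Suppose the contraction condition holds for these $v$, as it does in all our examples, and suppose Assumption 3 holds for the new regression. The proof of (11) then applies to the directions $(v,0)$. For unit $v$ in the central subspace, the projection of $(v,0)$ onto the new central mean subspace is nonzero, and hence bounded away from zero by compactness. Theorem 1(b) therefore gives (5) for these directions. So Theorem 2 holds for the first $p$ columns of $W$, with the central subspace as the target.

Several questions remain open. Our guarantees are asymptotic with $p$ fixed. The rate for an unfactorized first layer is logarithmic, and we do not know whether it is sharp. Assumption 3 is verified from random hidden weights only for one hidden layer, after fitting the output layer. Finally, the proofs need a growing weight decay and a selected or random checkpoint. They do not cover the last iterate of training with a constant weight decay from the start.
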